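\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\tC}{\tilde C}
\newcommand{\tD}{\tilde D}
\newcommand{\tG}{\tilde G}
\newcommand{\tz}{\tilde z}
\newcommand{\hx}{\hat x}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\LARGE The geometry of the singular LQG problem and the cost of decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
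This paper determines when several controllers, each with its own sensor and free to use nonlinear strategies, can match the optimal centralized average LQG cost. The plant is time-invariant and in continuous time, the sensor noises are white, nonsingular and mutually independent, and the weights are positive semidefinite of any rank. The answer is one subspace inclusion for each controller, built on the motions of the state that cost nothing. This test is necessary and sufficient when stability is not required, and also when stability is required and measurements are shared with an arbitrary finite delay. With stability, no sharing and no imaginary zeros, it remains exact if the Popov function is nonsingular. If the Popov function is singular a further obstruction appears, which we identify exactly for two controllers under a nondegeneracy assumption.
\end{abstract}

\section{Introduction}

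When the input weight of a linear quadratic (LQ) problem is singular, some motions of the state are free of charge. Their geometry is classical, see \cite{HS,WKS} and the monographs \cite{SSC,TSH}. It was related to the constrained generalized continuous algebraic Riccati equation (CGCARE) in \cite{FN14,FN16}. In \cite{NF}, Ntogramatzidis and Ferrante proved that all the solutions $X$ of this equation single out the same reachable subspace $\gR_{0,X}$, on which the dynamics can be reassigned without altering the cost. They used this freedom for stabilization.

This paper investigates the same freedom when the inputs and the sensors are divided among several stations. A cost-free motion that one station can produce and another can see is then a communication channel. We show that these channels are the key to a basic question of decentralized control: {\em for which plants is the optimal decentralized LQG cost equal to the centralized one?}

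The difficulty is that decentralized LQG problems are not convex, and nonlinear strategies can outperform linear ones \cite{Wit}. Exact results are mostly confined to special information structures \cite{HC,RL}, and even for a scalar plant with two stations the solution in \cite{PS1} is approximate. Signaling through the plant has been studied as a means of stabilization \cite{KHY,AM,PS2} and of implicit communication in LQG control \cite{CG}. It is known to be almost free when actions are observed without noise \cite{Bis,SA}. The results closest to our question are the following. For noise-free plants, under connectivity assumptions, periodic controllers that signal through the plant approach the centralized LQ cost \cite{MD}. For finite-horizon discrete-time LQG problems, there is no loss if each station can reproduce the effect of the actions of all the others \cite{AN}. Conditions under which the regular LQ gain is itself decentralized are given in \cite{MCJ}. We are not aware of a necessary and sufficient condition for the continuous-time average-cost problem.

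Our contributions are as follows. First, we associate with each station the coalition of stations that it can inform at no cost. Second, we prove that there is no loss exactly when, for each station, this coalition can absorb the corrections that the station's sensor makes to the Kalman estimate (Theorem \ref{main}). This holds without a stability requirement, and it holds with one if the measurements are shared after any finite delay. Necessity is proved against all nonlinear strategies, while linear time-varying strategies suffice. Finally, we consider stabilization with no sharing, for plants without imaginary zeros. The test remains exact when the Popov function is nonsingular, or when every station sees the unstable modes of a certain auxiliary system (Theorem \ref{reset}). An unstable zero of a coalition can otherwise force a loss (Theorem \ref{rate}), and for two stations the two results match, apart from degenerate cases (Corollary \ref{two}).

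\section{Singular LQ control and the decentralized LQG problem}

Consider the plant
\begin{equation}\label{plant}
dx=(Ax+Bu)\,dt+E\,dw,\qquad dy=Hx\,dt+W\,dw,\qquad z=Cx+Du,
\end{equation}
where $x\in\real^n$, $u\in\real^m$, $y(0)=0$ and $w$ is a standard Brownian motion. The cost is
\[
J=\limsup_{T\to\infty}\frac1T\,\E\|z\|_T^2 ,
\]
where $\|\cdot\|_T$ is the norm of $L^2(0,T)$. The Popov matrix and the Popov function are
\[
\Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\begin{bmatrix}C^\top\\D^\top\end{bmatrix}[\,C\;\;D\,],\qquad \Phi(s)=G^\top(-s)\,G(s),
\]
where $G(s)=C(sI-A)^{-1}B+D$. Both $R$ and $\Phi$ may be singular. We make the following standing assumptions:
\begin{itemize}
\item $(A,B)$ is stabilizable and $WW^\top=I$;
\item the equation $AY+YA^\top+EE^\top=LL^\top$, with $L=YH^\top+EW^\top$, has a solution $Y\ge0$ such that $A_L=A-LH$ is Hurwitz;
\item $x(0)$ is Gaussian with mean zero and covariance $Y$, and is independent of $w$.
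\end{itemize}

There are $N$ stations, and $u=(u_1,\dots,u_N)$, $y=(y_1,\dots,y_N)$. A {\em coalition} is a set $K\subseteq\{1,\dots,N\}$, with complement $K^c$. The symbols $B_K,D_K,L_K$ denote the corresponding block columns, and $H_K$ the corresponding block rows.

Let $\Delta\in(0,\infty]$. A {\em strategy with sharing delay $\Delta$} specifies each $u_i(t)$ as a progressively measurable functional of $y_i|_{[0,t]}$ and $y|_{[0,t-\Delta]}$. Thus $\Delta=\infty$ means that nothing is shared. We require that the closed loop have a weak solution with $\E\|u\|_T^2<\infty$ for all $T$. The strategy is {\em stabilizing} if $\sup_t\E|x(t)|^2<\infty$. We denote by $J_\Delta^-$ the infimum of $J$ over all strategies, and by $J_\Delta^+$ the infimum over the stabilizing ones.

For every strategy, the conditional mean $\hx$ of $x$ given the past of all the measurements obeys
\begin{equation}\label{filter}
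d\hx=(A_L\hx+Bu)\,dt+L\,dy=(A\hx+Bu)\,dt+L\,d\nu,\qquad dy=H\hx\,dt+d\nu ,
\end{equation}
with $\hx(0)=0$. The error covariance is $Y$. The innovation $\nu$ does not depend on the control, and is a standard Brownian motion in the filtration of $y$, see \cite{DV,LS}.

For $X=X^\top$ let
\[
\Pi_X=\Pi+\begin{bmatrix}A^\top X+XA&XB\\B^\top X&0\end{bmatrix}.
\]
Two positive semidefinite solutions of $\Pi_X\ge0$ will be used. The first, $X_-$, is the matrix of the infimum of $\int_0^\infty|z|^2dt$ for $\dot x=Ax+Bu$ with no terminal constraint. The second, $X_+$, is the decreasing limit as $\epsilon\downarrow0$ of the stabilizing solutions $X_\epsilon$ of the Riccati equations with weight $\Pi+\epsilon I$. From now on $X$ is one of these two matrices. We factor
\[
\Pi_X=[\,\tC\;\;\tD\,]^\top[\,\tC\;\;\tD\,]
\]
with $[\,\tC\;\;\tD\,]$ of full row rank. Along $\dot x=Ax+Bu$ we have $|\tC x+\tD u|^2=|z|^2+\frac{d}{dt}x^\top Xx$. Using nearly optimal controls, we obtain
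\begin{equation}\label{zero}
\inf_u\|\tC x+\tD u\|_1=0\quad\text{for every }x(0).
\end{equation}
For $X=X_+$, the stabilizing feedback $F_\epsilon$ associated with $X_\epsilon$ gives, more precisely,
\begin{equation}\label{cheap}
\int_0^\infty|(\tC+\tD F_\epsilon)e^{(A+BF_\epsilon)t}x_0|^2dt\le x_0^\top(X_\epsilon-X_+)x_0\longrightarrow0 .
\end{equation}
Let $\tz=\tC\hx+\tD u$ and $J_0^\pm=\tr(QY)+\tr(L^\top X_\pm L)$. For $X=X_\pm$, It\^o's formula yields
\begin{equation}\label{ito}
\E\|z\|_T^2=T\,J_0^\pm+\E\|\tz\|_T^2-\E\,\hx(T)^\top X\hx(T).
\end{equation}
The numbers $J_0^-$ and $J_0^+$ are the optimal centralized costs without and with stability. This also follows from the case $N=1$ of Theorem \ref{main}. Our aim is to decide when $J_\Delta^\pm=J_0^\pm$.

\section{Silent coalitions}

We first recall some notions of geometric control for an arbitrary quadruple $(A,B,C,D)$ with transfer matrix $G$. Let $\gV$ be its largest output-nulling subspace. A {\em friend} of $\gV$ is a matrix $F$ with $(A+BF)\gV\subseteq\gV\subseteq\ker(C+DF)$. A {\em chain} is a sequence $(x_l,u_l)_{l=0}^k$ such that
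\[
x_0=0,\qquad x_{l+1}=Ax_l+Bu_l,\qquad Cx_l+Du_l=0\qquad(0\le l\le k).
\]
The vectors $x_{k+1}$ obtained from all chains form the smallest input-containing subspace $\gS$. The vectors $x_k$ form the subspace $\gT=\gS\cap C^{-1}\ima D$, which contains the reachability subspace $\gR=\gV\cap\gS$. We use the following standard facts, see \cite{HS} and \cite[Chs.~7--8]{TSH}.
\begin{itemize}
\item[(G1)] There is a friend $F$ for which $A+BF$ is Hurwitz on $\gR$. Every state of $\gR$ can be steered to the origin in unit time with zero output. A trajectory with zero output lies in $\gV$, and its class in $\gV/\gR$ evolves under the map $Z$ induced by $A+BF$, whose eigenvalues are the invariant zeros. If $G$ has full column rank, then $\gR=\{0\}$.
\item[(G2)] There is a matrix $\Psi$ with $(A+\Psi C)\gS\subseteq\gS$ and $\ima(B+\Psi D)\subseteq\gS$, such that $A+\Psi C$ induces $Z$ on $(\gV+\gS)/\gS\cong\gV/\gR$ and a Hurwitz map on $\real^n/(\gV+\gS)$.
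\item[(G3)] A vector $x$ lies in $\gV+\gS$ if and only if $C(sI-A)^{-1}x$ lies in the column span of $G(s)$ over $\real(s)$.
\end{itemize}
Let $q(s)$ be a strictly proper matrix whose rows span the left kernel of $G$. If the output is filtered by $q$, the result depends on $x(0)$ only. By (G3) and analyticity, it vanishes on $[0,1]$ only for $x(0)\in\gV+\gS$. Hence every trajectory satisfies
\begin{equation}\label{dist}
\operatorname{dist}(x(0),\gV+\gS)\le c\,\|Cx+Du\|_1 .
\end{equation}
Here and below $c$ denotes a positive constant that may change from line to line.

We now return to the plant. Let $\gS_K$, $\gT_K$ and $G_K$ refer to the quadruple $(A,B_K,C,D_K)$. We say that $K$ {\em can signal} to station $j$ if $\gT_K\not\subseteq\ker H_j$, and that $K$ is {\em silent} if it can signal to no station outside $K$, that is, if
\[
\gT_K\subseteq\ker H_{K^c}.
\]
Start from $\{i\}$ and add, one at a time, stations to which the current coalition can signal. Since $\gT_K$ increases with $K$, this process ends at the smallest silent coalition containing $i$, which we denote by $K_i$.

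With a silent coalition $K$ we associate the quadruple
\[
\Sigma_K=(A_K,B_K,\tC,\tD_K),\qquad A_K=A-L_{K^c}H_{K^c}.
\]
It describes the response of the filter to $u_K$ when the signals of the other stations are held fixed. Let $\tG_K$ be its transfer matrix, let $\gV_K$ be its largest output-nulling subspace, and let $\gR_K=\gV_K\cap\gS_K$. The coalition of all stations is silent, and for it we write $\tG$ and $\gR^\star$.

The first part of the next lemma is an analogue of \cite[Theorem 3]{NF}.

\begin{lemma}\label{chains}
For every $K$, the quadruples $(A,B_K,C,D_K)$ and $(A,B_K,\tC,\tD_K)$ have the same chains, and $X\gS_K=\{0\}$. If $K$ is silent, these are also the chains of $\Sigma_K$, and every trajectory of $\Sigma_K$ with $x(0)=0$ satisfies
\begin{equation}\label{silent}
\|H_{K^c}x\|_t\le c\,\|\tC x+\tD_Ku_K\|_t\qquad(0\le t\le1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We argue by induction along a chain, extending $u_l$ by zeros outside $K$. Suppose that $Xx_l=0$. The forms $\Pi_X$ and $\Pi$ differ at $(x_l,u_l)$ by $2x_l^\top Xx_{l+1}=0$, so the two outputs vanish together. If they do vanish, both $\Pi_X$ and $\Pi$ annihilate $(x_l,u_l)$. The first block row of $\Pi_X-\Pi$ then gives $Xx_{l+1}=0$. If $K$ is silent, we also have $H_{K^c}x_l=0$, so $A_Kx_l=Ax_l$, and the same induction applies to $\Sigma_K$.

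Let $P(s)=H_{K^c}(sI-A_K)^{-1}B_K$, and let $v(s)$ be rational with $\tG_Kv$ strictly proper. Expand $v=\sum_{l\ge0}u_ls^{k-l}$ and $(sI-A_K)^{-1}B_Kv=\sum_{l\ge0}x_ls^{k-l}$ at infinity. The terms with $l\le k$ form a chain, so $Pv$ is strictly proper. Write
\[
\tG_K=U_1\operatorname{diag}(s^{-n_1},\dots,s^{-n_r},0)\,U_2
\]
with $U_1,U_2$ biproper, and apply this observation to the columns of $U_2^{-1}$ multiplied by powers of $s$. The $l$th column of $PU_2^{-1}$ is then $O(s^{-n_l})$ for $l\le r$ and zero for $l>r$. Thus $P=\Theta\tG_K$ with $\Theta$ proper, which gives (\ref{silent}).
\end{IEEEproof}

The first part of the proof applies to any symmetric $X$ with $\Pi_X\ge0$. In particular, if the CGCARE of $(A,B_K,C,D_K)$ has a solution, then $\gT_K$ and $\gS_K$ both coincide with the subspace $\gR_{0,X}$ of \cite{NF} for that quadruple.

\begin{lemma}\label{basic}
Let $X=X_\pm$.
\begin{enumerate}
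\item $\tG$ has full row rank. If $K$ is silent, $\tG_K$ and $G_K$ have the same rank. If this is also the rank of $G$, then $\gV_K+\gS_K=\real^n$.
\item If $X=X_+$ and $(A,B,C,D)$ has no invariant zeros on the imaginary axis, then all the invariant zeros of $(A,B,\tC,\tD)$ have negative real part.
\item Every strategy with $J<\infty$, assumed stabilizing if $X=X_+$, satisfies
\[
\liminf_{T\to\infty}\tfrac1T\E\|\tz\|_T^2\le J-J_0^\pm\le\limsup_{T\to\infty}\tfrac1T\E\|\tz\|_T^2 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By (\ref{zero}) and (\ref{dist}), $\gV+\gS=\real^n$ for $(A,B,\tC,\tD)$. By (G3), a rational row that annihilates $\tG$ annihilates $\tC$, hence also $\tD$, and is therefore zero. A rational vector lies in the kernel of a transfer matrix exactly when all the initial segments of its expansion at infinity generate chains. By Lemma \ref{chains}, $\tG_K$ and $G_K$ have the same kernel. The last claim follows from (G3), since $\tG_K$ then has full row rank.

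2) If $\lambda$ is imaginary and $\lambda x=Ax+Bu$, then $|Cx+Du|=|\tC x+\tD u|$. The two quadruples thus have the same imaginary zeros. By (G2), the class $\theta$ of $x$ modulo $\gS$ obeys $\dot\theta=Z\theta-\bar\Psi(\tC x+\tD u)$, where $\bar\Psi$ is $\Psi$ modulo $\gS$. A left eigenvector $\psi$ of $Z$ with eigenvalue in the open right half-plane would give $|\psi\theta(0)|\le c\|\tC x+\tD u\|_{L^2(0,\infty)}$ for all decaying trajectories. This contradicts (\ref{cheap}).

3) The upper bound follows from (\ref{ito}) and $X\ge0$. For the lower bound it suffices that $\E\,\hx(T)^\top X\hx(T)$ be bounded along a sequence $T\to\infty$. This is clear for stabilizing strategies. The matrix $X_-$ vanishes on the subspace $\gV$ of $(A,B,C,D)$, and on $\gS$ by Lemma \ref{chains}. Apply (\ref{dist}) to the conditional mean of the trajectory given $y|_{[0,T]}$. By Jensen's inequality,
\[
\E\,\hx(T)^\top X_-\hx(T)\le c\,\E\int_T^{T+1}|z|^2dt,
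\]
and the right-hand side is bounded along a sequence because $J<\infty$.
\end{IEEEproof}

\section{Characterization of the plants with no loss}

The purpose of this section is to show that the loss due to decentralization is governed by the condition
\begin{equation}\label{test}
\ima L_i\subseteq\gV_{K_i}+\gS_{K_i}\qquad(i=1,\dots,N).
\end{equation}
Once $X$ and $L$ are known, it can be checked with $O(N^2)$ standard subspace recursions.

\begin{theorem}\label{main}
Under the standing assumptions, the following statements hold.
\begin{enumerate}
\item For every $\Delta\in(0,\infty]$, we have $J_\Delta^-=J_0^-$ if and only if (\ref{test}) holds with $X=X_-$. In this case $J_0^-$ is attained by a linear time-varying strategy with no sharing.
\item For every $\Delta\in(0,\infty)$, we have $J_\Delta^+=J_0^+$ if and only if (\ref{test}) holds with $X=X_+$. In this case $J_0^+$ is approached by stabilizing linear periodic strategies. The condition is necessary also for $\Delta=\infty$.
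\end{enumerate}
\end{theorem}

In particular, whether a finite delay causes a loss does not depend on its length. The proof requires three lemmas. The first gives necessity. Its idea is to run the closed loop twice in such a way that the stations outside a silent coalition record the same measurements in both runs.

\begin{lemma}\label{nec}
Let $K$ be silent, let $\ima L_K\not\subseteq\gV_K+\gS_K$, and let $\ell=\min\{1,\Delta\}$. There is $\kappa>0$ such that $\E\int_{t_0}^{t_0+\ell}|\tz|^2dt\ge\kappa$ for every $t_0\ge0$ and every strategy with sharing delay $\Delta$.
\end{lemma}
\begin{IEEEproof}
Condition on $y|_{[0,t_0]}$ and move $t_0$ to the origin. On $[0,\ell]$, the processes $u,\hx,\tz$ are causal functionals of the increments of $y$, and $u_{K^c}$ depends on those of $y_{K^c}$ only. We assume that $\E\|\tz\|_\ell^2\le\epsilon^3$ with $\epsilon\le1$. We shall reach a contradiction for all $\epsilon$ below a threshold that depends neither on the strategy nor on the conditioning.

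Let $\sigma$ be the first time at which $\|u\|_t^2+\|\hx\|_t^2$ reaches a level so high that $\PP(\sigma\le\ell)\le\epsilon$. Let $b(t,y)=H\hx(t)$ for $t<\sigma$ and $b(t,y)=0$ afterwards. This drift has bounded energy. By Girsanov's theorem, the equation $dy=b\,dt+d\nu$ has a unique law $\PP_b$, which agrees with the true law up to $\sigma$. Let $\rho(y)$ be the smaller of $\sigma$ and the first time at which $\|\tz\|_t=\epsilon$. Markov's inequality gives $\PP_b(\rho\le\ell)\le2\epsilon$.

On the space of triples of paths $(y_K,y_K',y_{K^c})$, put $y=(y_K,y_{K^c})$ and $y'=(y_K',y_{K^c})$, and mark the functionals of $y'$ with a prime. Let $\QQ$ and $\QQ'$ be the measures obtained from Wiener measure by adding the drifts
\[
(b_K,\;b_K',\;b_{K^c})\qquad\text{and}\qquad(b_K,\;b_K',\;b_{K^c}'),
\]
respectively. Then $y$ has law $\PP_b$ under $\QQ$, and $y'$ has law $\PP_b$ under $\QQ'$. Under $\QQ$, the process $\beta=y_K-y_K'-\int(b_K-b_K')\,dt$ is a Brownian motion with covariance $2I$. Since $u_{K^c}=u'_{K^c}$, it follows from (\ref{filter}) that up to time $\min\{\rho,\rho',\ell\}$ the difference $e=\hx-\hx'$ satisfies $e(0)=0$ and
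\begin{equation}\label{diff}
de=\big(A_Ke+B_K(u_K-u_K')\big)dt+L_K\,d\beta,\qquad \tz-\tz'=\tC e+\tD_K(u_K-u_K').
\end{equation}
The response of $e$ to $\beta$ is bounded by $c\sup|\beta|$. Applying (\ref{silent}) to the response to $u_K-u_K'$, we get
\[
\|H_{K^c}e\|_t\le c\,\big(\|\tz-\tz'\|_t+\sup\nolimits_{[0,t]}|\beta|\big).
\]

Fix $M$ with $\QQ(\sup_{[0,\ell]}|\beta|\ge M)\le1/4$. Let $\tau$ be the minimum of $\rho$, $\rho'$, $\ell$ and the first time at which $|\beta|=M$. The difference of the drifts of $\QQ$ and $\QQ'$ has energy $\|H_{K^c}e\|_\tau^2\le c_1$ on $[0,\tau]$, where $c_1$ depends only on the plant and on $\ell$. Hence the density $d\QQ/d\QQ'$, stopped at $\tau$, has second moment at most $e^{c_1}$ under $\QQ'$. By the Cauchy--Schwarz inequality, $\QQ(\rho'=\tau)\le(2\epsilon e^{c_1})^{1/2}$. We conclude that the event $\{\rho>\ell,\ \rho'>\ell\}$ has $\QQ$-probability at least
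\[
3/4-2\epsilon-(2\epsilon e^{c_1})^{1/2}.
\]
On this event (\ref{diff}) holds on $[0,\ell]$, and $\|\tz-\tz'\|_\ell\le2\epsilon$.

By (G3) there is a strictly proper row $q(s)$ with $q\tG_K=0$ and $g=q\tC(sI-A_K)^{-1}L_K\ne0$. Denote the impulse responses by $\check q$ and $\check g$. On the above event,
\[
\int_0^\ell\check g(\ell-t)\,d\beta(t)=\int_0^\ell\check q(\ell-t)\,(\tz-\tz')(t)\,dt .
\]
The right-hand side is at most $c\epsilon$ in absolute value. The left-hand side is Gaussian with a fixed positive variance, so it is this small with probability $O(\epsilon)$ only. This is the desired contradiction.
\end{IEEEproof}

For sufficiency we work with the innovation model in (\ref{filter}), and we temporarily grant the stations two ideal operations. In a {\em protocol} on $[0,T]$, each station stores finitely many numbers. These are linear combinations of its initial data, of the increments of its own measurement between prescribed sampling instants, and of the messages it has received. Its input is a linear combination of the numbers already stored, with bounded time-dependent coefficients. At finitely many distinct instants in $(0,T)$, none of which is a sampling instant, one of the following operations takes place.
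\begin{itemize}
\item {\em Message.} The members of a coalition that can signal to $j$ hold the same number $a$. Station $j$ receives $a$, and may use it after a positive lag.
\item {\em Jump.} The members of a silent coalition $K$ hold the same vector $a\in\gS_K$. The state $\hx$ jumps by $a$.
\end{itemize}
Let $\iota$ collect $\hx(0)$ and the initial data. It is square integrable and independent of the future of $\nu$.

A chain with $x_{k+1}=a$ yields the polynomials $\sum_{l\le k}x_ls^{k-l}$ and $\sum_{l\le k}u_ls^{k-l}$. Choosing chains for a basis of $\gS_K$, we obtain polynomial matrices $P_K$ and $\Omega_K$ such that
\begin{equation}\label{poly}
B\Omega_K(s)a=(sI-A)P_K(s)a+a,\qquad \big(\tC P_K(s)+\tD\Omega_K(s)\big)a=0\qquad(a\in\gS_K).
\end{equation}
The coefficients of $P_K(s)a$ lie in $\gT_K$, and $\Omega_K$ involves only the inputs of $K$.

\begin{lemma}\label{sim}
For every protocol and every $\epsilon>0$ there is a linear strategy on $[0,T]$, in which each station uses only its own measurement and initial data, that reproduces $\tz\in L^2(0,T)$, $\hx(T)$ and the stored numbers with mean-square error at most $\epsilon(1+\E|\iota|^2)$.
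\end{lemma}
\begin{IEEEproof}
We remove the ideal operations one at a time, {\em from the last to the first}. When an operation is removed, the earlier ones are still ideal, so the members of its coalition hold exactly the same value. The later ones have already become fixed linear instructions, so they amplify errors by a fixed factor. It therefore suffices to approximate one operation arbitrarily well. We use a slot of length $\tau\to0$ starting at its instant. For small $\tau$, this slot contains no sampling instant and meets no other operation or slot.

Consider a message from $K$ to $j$. Take a chain with $H_jx_k\ne0$, and put
\[
\omega(s)=s\det(sI-A)\sum_{l\le k}u_ls^{k-l},\qquad p(s)=(sI-A)^{-1}B_K\,\omega(s).
\]
Then $p$ is a polynomial with $p(0)=0$ and $\deg H_jp\ge n+1$. By Lemma \ref{chains}, $\deg(\tC p+\tD_K\omega)\le n$. Let $\phi$ be a smooth bump rescaled to the slot. The input $\omega(\frac d{dt})\phi$ produces the state $f=p(\frac d{dt})\phi$, which is supported in the slot and has zero integral. Normalize $\phi$ so that $H_jf$ has $L^2$ norm $\tau^{-1/2}$. By the inequality between the degrees, the corresponding output has norm $O(\tau^{1/2})$.

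The coalition adds $a$ times this input. This changes neither the state after the slot nor any sampled increment. Station $j$ computes
\[
\tau\int(H_jf)^\top dy_j=a+\tau\int(H_jf)^\top(H_j\hx\,dt+d\nu_j),
\]
where $\hx$ is the state without the added input. The last term has mean square $O(\tau)(1+\E|\iota|^2)$.

Consider now a jump. Take a smooth $\phi\ge0$ with unit integral, supported in the slot. By (\ref{poly}), the input $\Omega_K(\frac d{dt})a\phi$ produces the state
\[
P_K(\tfrac d{dt})a\phi(t)+\int_0^te^{A(t-t')}a\,\phi(t')\,dt' .
\]
The second term converges to the response to the ideal jump, in $L^2$ and at each later time. The first term is supported in the slot and, together with the input, contributes nothing to $\tz$. It adds $HP_K(0)a$ to the current increment of $y$. This contribution vanishes outside $K$ because $K$ is silent, and the members of $K$ subtract it.
\end{IEEEproof}

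Assume now that (\ref{test}) holds. Write $L_i=L_i^v+L_i^s$ with $\ima L_i^v\subseteq\gV_{K_i}$ and $\ima L_i^s\subseteq\gS_{K_i}$. Let $F_i$ be a friend of $\gV_{K_i}$, extended by zero rows outside $K_i$, such that $M_i=A_{K_i}+BF_i$ is Hurwitz on $\gR_{K_i}$. On $\Xi=\gV_{K_1}\times\dots\times\gV_{K_N}$ define
\begin{equation}\label{defA}
\gH_j\xi=\sum_{i:\,j\notin K_i}H_j\xi_i,\qquad(\gA\xi)_i=M_i\xi_i+L_i^v\gH_i\xi .
\end{equation}

The following {\em tracking protocol} on $[0,T]$ has a sampling period $h$ that divides $T$. By the construction of $K_i$, station $i$ can pass any number to all of $K_i$ by a sequence of messages. In the first sampling interval it passes its initial datum $\xi_i(0)\in\gV_{K_i}$, and no input is applied. The members of $K_i$ propagate $\xi_i$ by $\dot\xi_i=M_i\xi_i$, and from time $h$ on the input is $u=\sum_iF_i\xi_i$. Station $j$ can compute the sampled increments of the process $\eta_j$ given by
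\[
d\eta_j=dy_j-\sum_{i:\,j\in K_i}H_j\xi_i\,dt,\qquad\eta_j(0)=0 .
\]
In each later interval, station $i$ passes the latest increment $a$ of $\eta_i$ to $K_i$. This coalition then adds $L_i^va$ to $\xi_i$ and, at the same instant, makes the state jump by $-L_i^sa$. Let $r=\hx-\sum_i\xi_i$.

\begin{lemma}\label{track}
Let $(\xi^\circ,r^\circ,\eta^\circ)$ have the same initial value as $(\xi,r,\eta)$ and solve
\begin{equation}\label{limit}
\dot r^\circ=A_Lr^\circ,\qquad d\xi_i^\circ=M_i\xi_i^\circ dt+L_i^v\,d\eta_i^\circ,\qquad d\eta_i^\circ=(\gH_i\xi^\circ+H_ir^\circ)\,dt+d\nu_i .
\end{equation}
Then, with $c_T$ independent of $h$,
\[
\sup_{t\le T}\E\big|(\xi,r,\eta)(t)-(\xi^\circ,r^\circ,\eta^\circ)(t)\big|^2+\E\|\tz-\tC r^\circ\|_T^2\le c_T\,h\,(1+\E|\iota|^2).
\]
\end{lemma}
\begin{IEEEproof}
Let $\eta_i^h(t)$ be the sum of the increments of $\eta_i$ used up to time $t$. It equals $\eta_i(t')$ for a deterministic $t'\in[t-2h,t]$. We use (\ref{filter}) and the identity
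\begin{equation}\label{swap}
\sum_iL_{K_i^c}H_{K_i^c}\xi_i=\sum_jL_j\gH_j\xi
\end{equation}
to find
\begin{gather*}
d\xi_i=M_i\xi_i\,dt+L_i^v\,d\eta_i^h,\qquad d\eta_i=(\gH_i\xi+H_ir)\,dt+d\nu_i,\\
dr=(A_Lr-Bu^0)\,dt+L\,(d\eta-d\eta^h),\qquad\tz=\tC r-\tD u^0 .
\end{gather*}
Here $u^0$ equals $\sum_iF_i\xi_i$ on $[0,h)$ and vanishes afterwards. The last equation uses $(\tC+\tD F_i)\xi_i=0$. Integration by parts expresses $\xi$ and $r$ through $\iota$, the values of $\eta$ and $\eta^h$, and their integrals against bounded kernels. Gronwall's inequality then bounds all second moments by $c_T(1+\E|\iota|^2)$. Hence $\E|\eta(t)-\eta^h(t)|^2$ and $\E\|u^0\|_T^2$ are at most $c_Th(1+\E|\iota|^2)$. Since (\ref{limit}) is the same system with $\eta^h=\eta$ and $u^0=0$, a second application of Gronwall's inequality gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Part 3 of Lemma \ref{basic} gives $J_\Delta^\pm\ge J_0^\pm$. If (\ref{test}) fails for some $i$, then Lemma \ref{nec} with $K=K_i$ gives $J_\Delta^\pm\ge J_0^\pm+\kappa/\ell$. Assume from now on that (\ref{test}) holds. We run the tracking protocol on consecutive blocks of time, implemented by Lemma \ref{sim} and starting from $\xi=0$, $r=0$. At the end of a block, the copy of $\xi_i$ held by station $i$ becomes its new initial datum. We write $\xi^k,r^k$ for the values at the start of block $k$.

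1) Use blocks of length one. The second moments of $\xi^k$ and $r^k$ are finite numbers, fixed by the design of the earlier blocks. By Lemmas \ref{sim} and \ref{track}, we can therefore design block $k$ so that its errors with respect to (\ref{limit}) have mean square at most $4^{-k}$. Then $\E|r^{k+1}-e^{A_L}r^k|^2\le4^{-k}$, so $\E|r^k|^2$ decays geometrically. It follows that $\E\int_0^\infty|\tz|^2dt<\infty$, and (\ref{ito}) gives $J\le J_0^-$.

2) Use blocks of length $\Delta$, all with the same design. The stations also keep a common vector $\chi$, with $\chi(0)=0$ and $\dot\chi=(A+BF_\epsilon)\chi$ inside the blocks. They add $F_\epsilon\chi$ to the input and subtract $H\chi\,dt$ from the measurements. The protocol thus acts on $\hx-\chi$, and now $r=\hx-\chi-\sum_i\xi_i$. At the end of block $k$, all the stations can compute $\xi^k$ from the shared data. They subtract $e^{\gA\Delta}\xi^k$ from $\xi$ and add the sum $a_k$ of its components to $\chi$. This leaves $r$ unchanged.

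The pair $(\xi^k,r^k)$ obeys a time-invariant linear recursion, which does not involve $F_\epsilon$ and is driven by independent, identically distributed Gaussian vectors. As the accuracy of the design increases, its matrix tends by (\ref{limit}) to a Schur stable matrix of the form
\[
\begin{bmatrix}0&\star\\0&e^{A_L\Delta}\end{bmatrix}.
\]
The noise that drives $\xi^k$ remains bounded in mean square, and the noise that drives $r^k$ tends to zero. Hence $\sup_k\E|\xi^k|^2$ remains bounded and $\sup_k\E|r^k|^2\to0$. The average power of the part of $\tz$ due to the protocol therefore tends to zero.

Fix an accurate design. The sequence $a_k$ is the output of a stable filter driven by white noise, so its covariance is a bounded operator on square-summable sequences. The part of $\tz$ due to $\chi$ is $\sum_kg_\epsilon(t-(k+1)\Delta)\,a_k$, where $g_\epsilon(t)=(\tC+\tD F_\epsilon)e^{(A+BF_\epsilon)t}$ for $t\ge0$ and $g_\epsilon(t)=0$ for $t<0$. Its average power is at most $c\int_0^\infty|g_\epsilon|^2dt$, which tends to zero by (\ref{cheap}). Finally, $\chi$ is bounded in mean square because $A+BF_\epsilon$ is Hurwitz. The strategy is thus stabilizing, and its cost is arbitrarily close to $J_0^+$.
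\end{IEEEproof}

Two special cases are worth recording. The first shows that in the regular problem no nonlinear strategy can close a gap that is present for the LQG compensator. The second contains the continuous-time counterpart of the substitutability condition of \cite{AN}.

\begin{corollary}
\begin{enumerate}
\item Let $R>0$ and $F_X=-R^{-1}(S^\top+B^\top X)$. Then (\ref{test}) holds if and only if the compensator $F_X(sI-A_L-BF_X)^{-1}L$ is block diagonal.
\item If each $G_{K_i}$ has the same rank as $G$, then (\ref{test}) holds. This is the case, in particular, if $z$ is scalar and every station has a nonzero transfer function to $z$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) All chains are zero, so $K_i=\{i\}$ and $\gS_{K_i}=\{0\}$. By Lemma \ref{basic}, $\Pi_X$ has rank $m$, so we may take $\tz=R^{1/2}(u-F_X\hx)$. Let $A_c=A_L+BF_X$. Then $\gV_{K_i}$ is the largest $(A_c+L_iH_i)$-invariant subspace annihilated by the block rows of $F_X$ other than the $i$th. It contains $\ima L_i$ exactly when these rows annihilate the reachable subspace of $(A_c+L_iH_i,L_i)$, which is also that of $(A_c,L_i)$.

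2) This follows from part 1 of Lemma \ref{basic}.
\end{IEEEproof}

\begin{example}
Let $w_0,w_1,w_2$ be independent, and let
\begin{gather*}
dx_1=(-x_1+u_2)\,dt+dw_0,\qquad\dot x_2=-x_2+u_1,\qquad\dot x_3=-x_3+x_2,\\
dy_1=x_1\,dt+dw_1,\qquad dy_2=x_2\,dt+dw_2,\qquad z=(x_1,\,u_2,\,x_3,\,\gamma x_2).
\end{gather*}
Station 1 sees the disturbed state, but only station 2 can act on it. We have $L_1=(\sqrt2-1)e_1$ and $L_2=0$. If $\gamma=0$, then $\gT_{\{1\}}$ is spanned by $e_2$. Thus $K_1=\{1,2\}$ and (\ref{test}) holds. If $\gamma\ne0$, then $\gT_{\{1\}}=\{0\}$ and $K_1=\{1\}$. One component of $\tz$ can be taken as $u_2+(\sqrt2-1)\hx_1$, on which $u_1$ has no effect. Hence (\ref{test}) fails, and there is a positive loss for every $\Delta$.
\end{example}

\section{Stabilization}

In this section $X=X_+$ and $\Delta=\infty$. The system (\ref{limit}) has no excess cost, but its matrix $\gA$ may be unstable. In the centralized problem, as shown in \cite{NF}, such an instability can be removed through the cost-free subspace. Here that subspace may be accessible only by a joint action, and the estimates on which the stations base this action disagree. The remedy is to act rarely, since the cost of the disagreement does not grow with the size of the state.

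Assume (\ref{test}), and let $\Xi_+$ be the spectral subspace of the map $\gA$ in (\ref{defA}) for the closed right half-plane. We say that $v\in\Xi_+$ is {\em hidden from station $j$} if the trajectory $\xi(t)=e^{\gA t}v$ satisfies $\xi_i\equiv0$ and $\gH_i\xi\equiv0$ for all $i$ such that $j\in K_i$.

\begin{theorem}\label{reset}
Suppose that $(A,B,C,D)$ has no invariant zeros on the imaginary axis and that (\ref{test}) holds. Suppose also that either $\det\Phi\not\equiv0$, or no station has a nonzero vector of $\Xi_+$ hidden from it. Then $J_\infty^+=J_0^+$, and this value is approached by stabilizing linear periodic strategies.

In particular, if $\det\Phi\not\equiv0$ and there are no imaginary zeros, then $J_\infty^+=J_0^+$ if and only if (\ref{test}) holds.
\end{theorem}
\begin{IEEEproof}
Let $v\in\Xi_+$ and $\xi(t)=e^{\gA t}v$, and put
\[
x=\sum_i\big(\xi_i-P_{K_i}(\tfrac d{dt})L_i^s\gH_i\xi\big),\qquad u=\sum_i\big(F_i\xi_i-\Omega_{K_i}(\tfrac d{dt})L_i^s\gH_i\xi\big).
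\]
By (\ref{swap}), the derivative of $\sum_i\xi_i$ is $\sum_i(A\xi_i+BF_i\xi_i-L_i^s\gH_i\xi)$. Then (\ref{poly}) gives $\dot x=Ax+Bu$ and $\tC x+\tD u=0$. Write
\[
x(0)=\Gamma v=\sum_i(v_i-\Gamma_iv),\qquad\Gamma_iv=P_{K_i}(\tfrac d{dt})L_i^s\gH_i\xi\,\big|_{t=0}\in\gS_{K_i}.
\]
The class of $x$ modulo $\gR^\star$ decays, by (G1) and part 2 of Lemma \ref{basic}. It is also a combination of modes with exponents in the closed right half-plane, so it is zero. Therefore $\Gamma v\in\gR^\star$. The map $\Gamma_j$ vanishes on the vectors hidden from $j$. So does $\Gamma$ under either hypothesis, because $\det\Phi\not\equiv0$ implies $\gR^\star=\{0\}$.

We now describe one period. Start with $\xi=0$ and $r=\hx$, and run the tracking protocol up to a large integer time $T$, with $h$ a negative power of two. Consider first the limit system (\ref{limit}), and let $v$ be the spectral projection of $\xi^\circ(T)$ onto $\Xi_+$. Choose $\alpha>0$ smaller than the decay rates of $A_L$ and of the stable part of $\gA$, and put
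\[
\mu=1+e^{-\alpha T}(\E|\hx(0)|^2)^{1/2}.
\]
We write $O(\mu)$ for a random vector with root mean square at most $c\mu$, where $c$ does not depend on $T$. For $t\in[0,1]$, we have $r^\circ(T-t)=O(\mu)$ and
\[
\xi^\circ(T-t)=e^{-\gA t}v+O(\mu),\qquad\eta_i^\circ(T)-\eta_i^\circ(T-t)=\int_0^t\gH_ie^{-\gA t'}v\,dt'+O(\mu).
\]
Station $j$ holds samples of $\xi_i$ and $\eta_i$ whenever $j\in K_i$. By analyticity and finite dimensionality, there are finitely many dyadic $t$, independent of $T$, at which the leading terms of these samples all vanish only if $v$ is hidden from $j$. Hence station $j$ can estimate $\Gamma_jv\in\gS_{K_j}$ and $\Gamma v\in\gR^\star$ linearly, with error $O(\mu)$.

During $(T,T+h)$, each station $i$ passes its estimate of $\Gamma_iv$ to $K_i$, which subtracts it from the state by a jump. In the limit $h\to0$, this leaves $\hx=\Gamma v+O(\mu)$. By (G1) there is a bounded matrix function $U$ such that the input $U(\cdot)x_0$ steers any $x_0\in\gR^\star$ to the origin in unit time with zero output. For one unit of time, each station applies its own component of this input, computed from its own estimate of $\Gamma v$. The resulting input differs from $U(\cdot)\Gamma v$ by $O(\mu)$. Thus $\tz$ has mean energy at most $c\mu^2$ in this phase, and the period ends with $\hx=O(\mu)$. The mean energy of $\tC r^\circ$ on $[0,T]$ is at most $c\,\E|\hx(0)|^2$.

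For fixed $T$, Lemmas \ref{sim} and \ref{track} implement the whole period with additional errors whose root mean square is at most $\mu$. If $m_k$ is the root mean square of $\hx$ at the start of period $k$, we obtain
\[
m_{k+1}\le c\,(1+e^{-\alpha T}m_k),\qquad m_0=0 .
\]
For large $T$ this gives $m_k\le2c$. The strategy is therefore stabilizing, and the mean energy of $\tz$ in each period is bounded independently of $T$. By (\ref{ito}), $J\le J_0^++c/T$. The last statement follows from the necessity part of Theorem \ref{main}.
\end{IEEEproof}

When $\Phi$ is singular, (\ref{test}) alone is not sufficient. Let $K$ be silent with $\ima L_K\subseteq\gV_K+\gS_K$. Its {\em zero system} is the triple $(Z_K,\bar L_K,\bar H_K)$ on $\gV_K/\gR_K\cong(\gV_K+\gS_K)/\gS_K$. Here $Z_K$ is the map in (G1) for $\Sigma_K$, the map $\bar L_K$ is $L_K$ modulo $\gS_K$, and $\bar H_K$ is induced by $H_{K^c}|_{\gV_K}$. The last map is well defined because $\gR_K\subseteq\gT_K\subseteq\ker H_{K^c}$. The next result is a bound of data-rate type, in the spirit of \cite{NE}.

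\begin{theorem}\label{rate}
Let $K$ be silent with $\ima L_K\subseteq\gV_K+\gS_K$. If $(Z_K,\bar L_K)$ is stabilizable and $(\bar H_K,Z_K)$ has an unobservable eigenvalue with real part $\alpha>0$, then $J_\infty^+>J_0^+$.
\end{theorem}
\begin{IEEEproof}
Take a stabilizing strategy with $J<\infty$. Apply (G2) to $\Sigma_K$, and let $\theta$ be the class of $\hx$ modulo $\gS_K$. Adding the zero term $\Psi(\tC\hx+\tD u-\tz)\,dt$ to (\ref{filter}), we obtain
\[
d\theta=(\bar A\theta+\bar Bu_{K^c}-\bar\Psi\tz)\,dt+\bar L_K\,d\nu_K+\bar L_{K^c}\,dy_{K^c},
\]
where the bars denote maps into $\real^n/\gS_K$. The map $\bar A$ extends $Z_K$ and is Hurwitz on the remaining quotient, so $(\bar A,\bar L_K)$ is stabilizable. Since $K$ is silent, $H_{K^c}x=0$ whenever $x\in\gS_K$ and $\tC x+\tD_Ku_K=0$. Hence there are matrices $\bar H$ and $\Psi'$, with $\bar H$ extending $\bar H_K$, such that
\[
H_{K^c}\hx=\bar H\theta+\Psi'(\tz-\tD_{K^c}u_{K^c}).
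\]

We first absorb $\tz$ into the noise. Choose $F_0$ with $\bar A+\bar L_KF_0$ Hurwitz. Let $\dot\delta=(\bar A+\bar L_KF_0)\delta+\bar\Psi\tz$ with $\delta(0)=0$, and put $\beta=\nu_K+\int F_0\delta\,dt$. Then
\[
\theta+\delta=\vartheta+\varphi,\qquad d\vartheta=\bar A\vartheta\,dt+\bar L_K\,d\beta,\qquad\vartheta(0)=0,
\]
where $\varphi$ is a causal functional of $y_{K^c}$ alone. The pair $(\beta,y_{K^c})$ has noise $d\nu$ and drift $(0,b)+k$, where
\[
b=\bar H(\vartheta+\varphi)-\Psi'\tD_{K^c}u_{K^c},\qquad k=(F_0\delta,\;\Psi'\tz-\bar H\delta).
\]
The term $b$ is a causal functional of this pair. Moreover, $\|k\|_T^2\le c_0\|\tz\|_T^2$, with $c_0>0$ independent of $T$ and of the strategy.

Consider the paths of $(\beta,y_{K^c})$ on $[0,T]$ for which $\|u_{K^c}\|_T<\infty$. On them let $\QQ$ be the measure with density $\exp(\int b^\top dy_{K^c}-\frac12\|b\|_T^2)$ with respect to Wiener measure. Its mass is at most one. For fixed $y_{K^c}$, the exponent is an affine function of $\beta$ minus $\frac12\|\bar H\vartheta\|_T^2$. The conditional law of $\beta$ is therefore Gaussian, with squared Cameron--Martin norm $\|g\|_T^2+\|\bar H\vartheta_g\|_T^2$, where $\vartheta_g$ is the response to $\dot\beta=g$.

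By stabilizability, some $g$ supported in $[0,1]$ steers $\vartheta_g$ to a nonzero real vector of the unobservable mode. Its norm is independent of $T\ge1$, while $|\vartheta_g(T)|\ge ce^{\alpha T}$. The component of $\vartheta(T)$ along $\vartheta_g(T)$ thus has conditional variance at least $ce^{2\alpha T}$. For the event $\mathcal E=\{|\vartheta(T)+\varphi(T)|\le T\}$, this gives
\[
\QQ(\mathcal E)\le c\,Te^{-\alpha T}.
\]
Under the true law, on the other hand, $\theta$ is bounded in mean square and $\E|\delta(T)|^2\le c\,\E\|\tz\|_T^2=O(T)$. Hence $\PP(\mathcal E)\ge3/4$ for large $T$.

To compare the two measures, switch $b$ off when $\|b\|_t^2+\|u_{K^c}\|_t^2$ reaches a level $M$. Denote the result by $b_M$, and let $\QQ_M$ be the probability law with drift $(0,b_M)$. Let $\mathcal E_M$ be the part of $\mathcal E$ on which no switching occurs. Then $\QQ_M(\mathcal E_M)\le\QQ(\mathcal E)$, and $\PP(\mathcal E_M)\ge1/2$ for large $M$. By Girsanov's theorem, the relative entropy of the true law with respect to $\QQ_M$ is at most $\frac12\E\|k+(0,b-b_M)\|_T^2$. It is at least $\PP(\mathcal E_M)\log(1/\QQ_M(\mathcal E_M))-\log2$. Since $\E\|b\|_T^2<\infty$, we may let $M\to\infty$ to obtain
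\[
c_0\,\E\|\tz\|_T^2\ge\alpha T-O(\log T).
\]
Part 3 of Lemma \ref{basic} now gives $J\ge J_0^++\alpha/c_0$.
\end{IEEEproof}

\begin{corollary}\label{two}
Let $N=2$, let $(A,B,C,D)$ have no imaginary zeros, and let the necessary condition (\ref{test}) hold. If the zero system of each silent singleton is detectable, then $J_\infty^+=J_0^+$. If these zero systems are stabilizable and have no imaginary eigenvalues, their detectability is also necessary.
\end{corollary}
\begin{IEEEproof}
Necessity follows from Theorem \ref{rate}. For sufficiency, let $v\in\Xi_+$ be hidden from station 2, so that $\xi_2\equiv0$. If $K_1=\{1,2\}$, then also $\xi_1\equiv0$. Otherwise $\{1\}$ is silent and $H_2\xi_1=\gH_2\xi\equiv0$. Moreover $\gH_1\xi\equiv0$, because it involves only $\xi_2$, so $\dot\xi_1=M_1\xi_1$. By detectability, and because $M_1$ is Hurwitz on $\gR_{K_1}$, the trajectory $\xi_1$ decays. Since $v\in\Xi_+$, we get $v=0$. The same argument applies to station 1, and Theorem \ref{reset} completes the proof.
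\end{IEEEproof}

\begin{example}
Let $(h_1,h_2)\ne(0,0)$ and
\[
dx=(x+u_1-u_2)\,dt+dw_0,\qquad dy_i=h_ix\,dt+dw_i,\qquad z=u_1+u_2 .
\]
The only solution of the CGCARE is $X=0$. It is not stabilizing, but $\gR_{0,X}=\real$, so $J_0^+=0$. Neither station alone has a cost-free input, both singletons are silent, and (\ref{test}) holds. The zero system of $\{1\}$ is $(1-Yh_2^2,\,Yh_1,\,h_2)$, and that of $\{2\}$ is obtained by symmetry. By Corollary \ref{two} and Theorem \ref{rate}, $J_\infty^+=0$ if and only if $h_1h_2\ne0$.

Time variation is essential here. Let $h_1=h_2=1$, and let $k_1,k_2$ be stabilizing rational controllers. The transfer function from the process noise to $x$ is $1/d$, with $d=s-1-k_1+k_2$. The cost is the sum of the squared $H_2$ norms of
\[
f=(k_1+k_2)/d,\qquad k_1(1+f),\qquad k_2(1-f).
\]
If this sum were small, $k_1$ and $k_2$ would be analytic and uniformly small on the disc $|s-1|\le1/2$. By Rouch\'e's theorem, $d$ would vanish in this disc, which contradicts stability. The cost of such controllers is therefore bounded away from zero.
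\end{example}

\section*{Concluding remarks and future directions}

The cost-free motions of a singular LQ problem determine which stations can inform which others. The inclusions (\ref{test}) then decide, over all nonlinear strategies, whether the centralized cost can be recovered, both without a stability requirement and with stability under any finite sharing delay. As is usual in singular control, the strategies may need large inputs, which the cost does not penalize.

For stabilization with no sharing the characterization is not complete. We have not settled the case of imaginary zeros, the degenerate zero systems excluded from Corollary \ref{two}, or the gap between Theorems \ref{reset} and \ref{rate} for three or more stations when $\Phi$ is singular. Singular measurement noise, which creates free channels of a dual kind, is another natural direction.

\begin{thebibliography}{99}

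\bibitem{AM} B.D.O. Anderson and J.B. Moore. Time-varying feedback laws for decentralized control. {\em IEEE Trans. Aut. Control}, vol. 26, pp. 1133--1139, 1981.

\bibitem{AN} S.M. Asghari and A. Nayyar. Dynamic teams and decentralized control problems with substitutable actions. {\em IEEE Trans. Aut. Control}, vol. 62, 2017. arXiv:1611.03592.

\bibitem{Bis} J.-M. Bismut. An example of interaction between information and control: the transparency of a game. {\em IEEE Trans. Aut. Control}, vol. 18, pp. 518--522, 1973.

\bibitem{CG} G. Chen and D. G\"und\"uz. The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

\bibitem{DV} M.H.A. Davis and P. Varaiya. Information states for linear stochastic systems. {\em J. Math. Anal. Appl.}, vol. 37, pp. 384--402, 1972.

\bibitem{FN14} A. Ferrante and L. Ntogramatzidis. The generalized continuous algebraic Riccati equation and impulse-free continuous-time LQ optimal control. {\em Automatica}, vol. 50, pp. 1176--1180, 2014.

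\bibitem{FN16} A. Ferrante and L. Ntogramatzidis. Continuous-time singular linear-quadratic control: necessary and sufficient conditions for the existence of regular solutions. {\em Systems \& Control Letters}, vol. 93, pp. 30--34, 2016.

\bibitem{HS} M.L.J. Hautus and L.M. Silverman. System structure and singular control. {\em Linear Algebra Appl.}, vol. 50, pp. 369--402, 1983.

\bibitem{HC} Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. {\em IEEE Trans. Aut. Control}, vol. 17, pp. 15--22, 1972.

\bibitem{KHY} H. Kobayashi, H. Hanafusa and T. Yoshikawa. Controllability under decentralized information structure. {\em IEEE Trans. Aut. Control}, vol. 23, pp. 182--188, 1978.

\bibitem{LS} R.S. Liptser and A.N. Shiryaev. {\em Statistics of Random Processes}, vols. I--II, 2nd ed. Springer, 2001.

\bibitem{MCJ} A. McCurdy, I. Collins and E. Jensen. Conditions for complete decentralization of the linear quadratic regulator. arXiv:2604.03490, 2026.

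\bibitem{MD} D.E. Miller and E.J. Davison. Near optimal LQR performance in the decentralized setting. {\em IEEE Trans. Aut. Control}, vol. 59, pp. 327--340, 2014.

\bibitem{NE} G.N. Nair and R.J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. {\em SIAM J. Control Optim.}, vol. 43, pp. 413--436, 2004.

\bibitem{NF} L. Ntogramatzidis and A. Ferrante. The geometry of the generalized algebraic Riccati equation and of the singular Hamiltonian system. arXiv:1706.05828, 2017.

\bibitem{PS1} S.Y. Park and A. Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044, 2013.

\bibitem{PS2} S.Y. Park and A. Sahai. Network coding meets decentralized control: network linearization and capacity-stabilizability equivalence. arXiv:1308.5045, 2013.

\bibitem{RL} M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. {\em IEEE Trans. Aut. Control}, vol. 51, pp. 274--286, 2006.

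\bibitem{SSC} A. Saberi, P. Sannuti and B.M. Chen. {\em $H_2$ Optimal Control}. Prentice Hall, 1995.

\bibitem{SA} N.R. Sandell and M. Athans. Solution of some nonclassical LQG stochastic decision problems. {\em IEEE Trans. Aut. Control}, vol. 19, pp. 108--116, 1974.

\bibitem{TSH} H.L. Trentelman, A.A. Stoorvogel and M. Hautus. {\em Control Theory for Linear Systems}. Springer, 2001.

\bibitem{WKS} J.C. Willems, A. Kitap\c{c}i and L.M. Silverman. Singular optimal control: a geometric approach. {\em SIAM J. Control Optim.}, vol. 24, pp. 323--337, 1986.

\bibitem{Wit} H.S. Witsenhausen. A counterexample in stochastic optimum control. {\em SIAM J. Control}, vol. 6, pp. 131--147, 1968.

\end{thebibliography}
\end{document}
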